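\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{\bf Rigid Body Attitude Estimation using Multi-rate Sensors\\ with Arbitrary Unknown Bounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive attitude estimator is proposed for a rigid body with a fast rate gyro and slower direction sensors whose samples arrive with unknown delays. The delays may change arbitrarily between samples, and only an upper bound is known. The estimator keeps a probability measure on the attitudes compatible with the latest sample and updates it by one convex projection in the energy distance. It has no gains. For an unbiased gyro, it converges globally and exponentially exactly when a nonlinear observability inequality holds. This inequality is necessary for exponential convergence of any estimator that tolerates small noise. Bounded noise, or implementation on a finite grid, causes a proportional error. A block version gives the same equivalence for a constant gyro bias with a known bound. Two sharp delay limits are obtained for an unbiased gyro and full attitude samples arriving at a constant rate. The first is a worst-case limit for bodies with a moving rotation axis that make at most half a turn during a delay. The second concerns a triaxial torque-free body with nonresonant precession, for which the limit is the period of the body angular velocity.
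\end{abstract}

\section{Introduction}\label{sec:1}

Spacecraft, aerial vehicles and robots estimate attitude by combining a rate gyro with slower sensors of known inertial directions. To combine them, an estimator has to place each direction sample on the time axis of the gyro. Processing and transmission take variable time, and the sensors may have separate clocks. The instant of a sample may then be known only to lie in a window of length $D$. If the body turns at rate $W$, treating this uncertainty as noise gives an error bound of order $WD$. This work determines when that error can be removed completely, and gives an estimator that removes it.

Attitude determination from simultaneous directions is Wahba's problem \cite{wahba,markley}. For multi-rate sensors, Bhatt, Sukumar and Sanyal \cite{bhatt} carry each direction sample forward with the gyro and design a filter on $SO(3)$ by a discrete Lyapunov argument. Their aim is convergence on almost all of the state space and robustness to bounded noise, with a varying number of directions. Their paper is our starting point. Output predictors for delayed samples appear in \cite{khosravian}, and hybrid observers for intermittent samples in \cite{berkane}. Wang and Tayebi \cite{wang} obtain global asymptotic stability with asynchronous sensors. Yi, Wang and Manchester \cite{yi} give a necessary and sufficient distinguishability condition and allow known delays. All of these estimators know when each sample was taken.

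An unknown delay is usually modeled as one additional parameter. It has been estimated by registering orientation curves \cite{kelly14} and by Kalman filtering \cite{li}. Structural difficulties of the latter approach are identified in \cite{kelly21}. Recent work uses the Galilean group to design filters \cite{delama,kellyfilter} and to study identifiability of the delay \cite{kellyid,kellylost}. Bounded random delays are treated in \cite{julier} by a conservative enlargement of the covariance. We know of no earlier attitude estimator with guaranteed global convergence to zero error when every sample has its own arbitrary unknown delay.

The main result, Theorem~\ref{th:main}, gives such an estimator for an unbiased gyro and a known bound $D$. It converges exponentially whenever any estimator that tolerates small noise does. No smoothness of the angular velocity and no smallness of $D$ are assumed, and a sample may contain a single direction. A moving horizon estimator \cite{rao} could also exploit our observability condition, but it would need a sufficient horizon and the global minimum of a nonconvex cost. The present estimator needs neither, and it uses each sample once. Its state is a measure, so a finite implementation has an error proportional to its grid spacing. Theorem~\ref{th:bias} adds a bounded constant gyro bias, at the price of two integer parameters. Theorems~\ref{th:axis}--\ref{th:short} make the observability condition explicit for three classes of motions.

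The estimator is a method of successive projections. For convex sets, linear regularity is known to give linear convergence \cite{bauschke}. For nonconvex sets the general theory is local \cite{lewis,hesse}. Projections of measures in kernel norms appear in \cite{chauffert}, and the one-dimensional energy projection is used in reinforcement learning \cite{rowland}. The new ingredient here is Lemma~\ref{lem:key}. It turns an error bound for arbitrary compact sets meeting at one point into linear regularity of the convex sets of measures that they carry.

Section~\ref{sec:2} formulates the problem and proves the required properties of the energy distance. Section~\ref{sec:3} gives the estimators and their convergence. Section~\ref{sec:4} determines tolerable delays, and Section~\ref{sec:5} concludes.

\section{Attitude determination from vector measurements with unknown delays}\label{sec:2}

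The Euclidean and Frobenius norms are written $|\cdot|$, and $a^\times b=a\times b$. A unit quaternion $p=p_0+v$ represents the rotation
\begin{equation}\label{eq:quat}
G=I+2p_0v^\times+2(vv^T-|v|^2I).
\end{equation}
We call $v$ the vector part of $G$; it is defined up to sign. We have $|G-G'|^2=8(1-(p\cdot p')^2)$, and so $|G-I|=\sqrt8\,|v|$. The letter $C$ denotes constants that may change from line to line.

\subsection{Measurement model and observability}

The attitude obeys $\dot R=R\Omega^\times$ for $t\ge -D$, with $\Omega$ measurable and locally bounded. The gyro signal is
\[
\Omega^m=\Omega+b+\nu ,
\]
where $b$ is a constant bias. We take $b=0$ unless stated otherwise. For a sampled gyro, $\Omega^m$ is an interpolant and $\nu$ includes the interpolation error. The discrete kinematics of \cite{bhatt} correspond to piecewise constant $\Omega$ and $\Omega^m$. Define the propagator by $\partial_tF(s,t)=F(s,t)\Omega^m(t)^\times$ and $F(s,s)=I$.

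Sample $k\ge1$ arrives at a known time $t_k$, where $t_0=0$ and $0\le t_k-t_{k-1}\le T$. It was taken at an unknown time
\[
\tau_k\in J_k:=[t_k-D,t_k].
\]
The windows may overlap, and the $\tau_k$ need not be increasing. The sample is
\begin{equation}\label{eq:meas}
U_k^m=(\Xi_kR(\tau_k))^TE_k ,
\end{equation}
where $\Xi_k\in SO(3)$ is the sensor error. In a \emph{direction sample}, $E_k=e_k$ is a known unit vector. In an \emph{attitude sample}, $E_k=I$. Two or more simultaneous noncollinear directions give an attitude sample through Wahba's problem. The two types may be mixed. The noise has \emph{level} $\varepsilon$ if $|\nu|\le\varepsilon$ and $|\Xi_k-I|\le\varepsilon$ throughout. In that case
\begin{equation}\label{eq:prop}
|F(s,t)-R(s)^TR(t)|\le\sqrt2\,\varepsilon|t-s| .
\end{equation}

A \emph{scenario} is a motion $R$ together with sampling times $(\tau_k)$. Write $R_k=R(t_k)$. Applying the propagation of \cite{bhatt} for every possible delay gives the compact set of candidates for $R_k$,
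\begin{multline}\label{eq:cand}
\mathcal C_k=\{S\in SO(3):\ S^TE_k=F(s,t_k)^TU_k^m\\ \text{for some }s\in J_k\}.
\end{multline}
Without noise, $\mathcal C_kR_k^T$ equals
\begin{multline}\label{eq:amb}
A_k=\{HR(\tau_k)R(s)^T:\ s\in J_k,\\ H\in SO(3),\ HE_k=E_k\}.
\end{multline}
This set contains $I$. It consists of the rotations $G$ for which the motion $GR$ could also have produced sample $k$. With noise, the elements of $\mathcal C_k$ are $H\Xi_kR(\tau_k)F(s,t_k)$. By \eqref{eq:prop}, the Hausdorff distance satisfies
\begin{equation}\label{eq:haus}
d_H(\mathcal C_kR_k^T,A_k)\le(1+\sqrt2D)\varepsilon .
\end{equation}

\begin{definition}
Let $N\ge1$ and $0<c\le1$. A scenario is \emph{$(N,c)$-observable} if
\begin{equation}\label{eq:obs}
\max_{k<j\le k+N}\dist(G,A_j)\ge c\,|G-I|
\end{equation}
for all $k\ge0$ and $G\in SO(3)$. It is \emph{observable} if this holds for some $N$ and $c$.
\end{definition}

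\subsection{Properties of the energy distance}

Let $\mathcal P(A)$ be the set of probability measures on a nonempty compact set $A\subset\mathbb R^d$, and let $\delta_x$ be the unit mass at $x$. For a finite signed measure $\sigma$ with compact support and total mass zero, put
\[
\|\sigma\|^2=-\tfrac12\iint|x-y|\,d\sigma(x)\,d\sigma(y).
\]
It is classical \cite{szekely} that, for a constant $a_d>0$,
\begin{equation}\label{eq:fourier}
\|\sigma\|^2=a_d\int_{\mathbb R^d}|\hat\sigma(\xi)|^2|\xi|^{-d-1}d\xi .
\end{equation}
Thus $\|\cdot\|$ is the norm of an inner product. We call $\|\mu-\mu'\|$ the energy distance. Note that $\|\delta_x-\delta_y\|^2=|x-y|$. A \emph{median} of $\mu$ is a minimizer over $\mathbb R^d$ of the convex function $x\mapsto\int|x-y|\,d\mu(y)$.

\begin{lemma}\label{lem:basic}
Let $\mu$ be a probability measure with compact support.

(i) If a Borel map $f$ moves each point of the support by at most $\varepsilon$, then $\|f_*\mu-\mu\|\le\sqrt\varepsilon$.

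(ii) The set $\mathcal P(A)$ is convex and compact in the energy distance. It contains a unique measure $\Pi_A\mu$ nearest to $\mu$.

(iii) Every median $\bar x$ of $\mu$ satisfies $|\bar x-x|\le4\|\mu-\delta_x\|^2$ for all $x$.
\end{lemma}

\begin{proof}
The squared distance in (i) is the integral of $\langle\delta_{f(x)}-\delta_x,\delta_{f(y)}-\delta_y\rangle$ against $\mu\otimes\mu$. The integrand is at most $\varepsilon$ by the Cauchy--Schwarz inequality. Part (ii) follows from weak compactness, continuity of $|x-y|$, and strict convexity of the squared norm. For (iii), the function $\|\mu-\delta_x\|^2$ differs from $\int|x-y|\,d\mu(y)$ by a constant. Hence $\bar x$ minimizes it, and $\|\delta_{\bar x}-\delta_x\|\le2\|\mu-\delta_x\|$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $d$ be odd and $0<c\le1$. Suppose that nonempty compact sets $A_1,\dots,A_N\subset\mathbb R^d$ satisfy
\[
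\max_j\dist(x,A_j)\ge c|x|\quad\text{for all }x\in A_N .
\]
Then, for all $\mu_j\in\mathcal P(A_j)$,
\begin{equation}\label{eq:key}
\|\mu_N-\delta_0\|^2\le C_d\,c^{-d-1}\sum_{j=1}^N\|\mu_N-\mu_j\|^2 ,
\end{equation}
where $C_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Put $m=(d+1)/2$ and $[f]^2=\int|\nabla^mf|^2dx$. By \eqref{eq:fourier} and Plancherel's theorem, there is $b_d>0$ such that
\begin{equation}\label{eq:dual}
b_d\|\sigma\|=\sup\Big\{\int f\,d\sigma:\ f\text{ Schwartz},\ [f]\le1\Big\}.
\end{equation}
Fix such an $f$ and put $g=f-f(0)$. We will split $g$ into pieces, each of which vanishes on one of the sets.

We first claim that
\begin{equation}\label{eq:hardy}
\int|x|^{2(i-m)}|\nabla^ig|^2dx\le4^{m-i},\qquad 0\le i\le m .
\end{equation}
In polar coordinates the radial weight in this integral is $r^{2i-2}$. Hardy's inequality states that
\[
\int_0^\infty|u|^2r^{2i-2}dr\le\frac4{(2i-1)^2}\int_0^\infty|u'|^2r^{2i}dr .
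\]
It holds for $i=0$ if $u(0)=0$, and for $i\ge1$ if $u$ vanishes at infinity. Apply it to $\nabla^ig$ along each ray. The $i$th integral in \eqref{eq:hardy} is then at most four times the next one, and the claim follows.

Take a Whitney partition of unity $(\psi_\alpha)$ on $\mathbb R^d\setminus\{0\}$ for the slowly varying scale $c|x|$ \cite[Sec.~1.4]{hormander}. Each $\psi_\alpha$ is smooth, nonnegative and supported in a ball $B_\alpha$ with center $x_\alpha$ and radius $c|x_\alpha|/8$. Each point lies in at most $C_d$ balls, and
\[
|\nabla^i\psi_\alpha(x)|\le C_d(c|x|)^{-i},\qquad i\le m .
\]
Suppose that $B_\alpha$ contains a point $a\in A_N$. Then $|a|\ge7|x_\alpha|/8$, so the diameter of $B_\alpha$ is less than $c|a|$. By hypothesis, $B_\alpha$ is disjoint from some set $A_{j(\alpha)}$.

For a finite family $\mathcal F$ of such indices, define
\[
g_j=\sum_{\alpha\in\mathcal F,\ j(\alpha)=j}\psi_\alpha g .
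\]
This is a smooth function with compact support that vanishes on $A_j$. The product rule, the bounded overlap and \eqref{eq:hardy} give
\[
\sum_j[g_j]^2\le C_d\sum_{i=0}^m\int(c|x|)^{2(i-m)}|\nabla^ig|^2dx\le C_dc^{-2m}.
\]
Since $\int g_j\,d\mu_j=0$, it follows from \eqref{eq:dual} that
\begin{align*}
\int\sum_jg_j\,d\mu_N&=\sum_j\int g_j\,d(\mu_N-\mu_j)\\
&\le C_dc^{-m}\Big(\sum_j\|\mu_N-\mu_j\|^2\Big)^{1/2}.
\end{align*}
Let $\mathcal F$ increase to the family of all balls meeting $A_N$. As $g(0)=0$, dominated convergence shows that the left side tends to $\int g\,d\mu_N=\int f\,d(\mu_N-\delta_0)$. Taking the supremum over $f$ proves \eqref{eq:key}.
\end{proof}

The next lemma is a perturbed form of the standard convergence argument for convex projections \cite{bauschke}.

\begin{lemma}\label{lem:iter}
Let $\mathcal K_j$ and $\tilde{\mathcal K}_j$, $1\le j\le N$, be compact convex sets in an inner product space, with $0\in\mathcal K_j$ and $d_H(\mathcal K_j,\tilde{\mathcal K}_j)\le r$. Given $x_0$, let $x_j$ be the projection onto $\tilde{\mathcal K}_j$ of a point $y_j$ with $\|y_j-x_{j-1}\|\le r$. Then
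\begin{equation}\label{eq:step}
\|x_j\|\le\|x_{j-1}\|+3r .
\end{equation}
Suppose also that
\begin{equation}\label{eq:reg}
\|z_N\|^2\le K\sum_j\|z_N-z_j\|^2\quad\text{for all }z_j\in\mathcal K_j .
\end{equation}
Then, with $\lambda=1-1/(4KN^2+2)$ and $C=C(K,N)$,
\begin{equation}\label{eq:block}
\|x_N\|^2\le\lambda\|x_0\|^2+Cr^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\xi_j\in\tilde{\mathcal K}_j$ with $\|\xi_j\|\le r$. The projection inequality gives
\[
\|x_j-\xi_j\|^2+\|x_j-y_j\|^2\le\|y_j-\xi_j\|^2\le(\|x_{j-1}\|+2r)^2 .
\]
This implies \eqref{eq:step}. Put $s^2=\sum_j\|x_j-y_j\|^2$. Using $\|x_j-\xi_j\|^2\ge\|x_j\|^2-2r\|x_j\|$ and summing, we get
\[
s^2\le\|x_0\|^2-\|x_N\|^2+6Nr(\|x_0\|+3Nr).
\]
Choose $z_j\in\mathcal K_j$ within $r$ of $x_j$. Then $\|z_N-z_j\|\le\sqrt N\,s+2Nr$. By \eqref{eq:reg}, $\|x_N\|^2\le Ls^2+Cr^2$ with $L=2KN^2$. Therefore
\begin{align*}
(1+L)\|x_N\|^2&\le L\|x_0\|^2+Cr\|x_0\|+Cr^2\\
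&\le(L+\tfrac12)\|x_0\|^2+Cr^2 ,
\end{align*}
which gives \eqref{eq:block}.
\end{proof}

\section{Discrete-time estimator in the presence of unknown delays}\label{sec:3}

\subsection{Admissible estimators}

Fix the arrival times, the references $E_k$ and the noise-free gyro signal $\Omega+b$. An \emph{estimator} is a deterministic rule that can be started at any $t_k$ from any guess $\hat R_k\in SO(3)$. It computes $\hat R_{k+n}$ from this guess, the gyro signal up to $t_{k+n}$, and samples $k+1,\dots,k+n$. Its memory and computation are unrestricted.

\begin{definition}
An estimator is \emph{admissible} if for each $n$ there is $C_n$ such that an exact guess $\hat R_k=R_k$ gives
\[
|\hat R_{k+n}-R_{k+n}|\le C_n\varepsilon
\]
for all $k$, all scenarios with the given gyro signal, and all noise of any level $\varepsilon$. It \emph{converges exponentially} in a scenario if there are $C$ and $\lambda\in(0,1)$ such that, without noise,
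\[
|\hat R_{k+n}-R_{k+n}|\le C\lambda^n|\hat R_k-R_k|
\]
for all $k$, $n$ and $\hat R_k$.
\end{definition}

Admissibility is the tolerance of small noise mentioned in the introduction. It is a weak requirement, which even plain gyro integration meets. It excludes rules that have one particular trajectory built into them.

\subsection{Attitude estimation by projection of measures}

Started at $t_k$, the estimator sets $\mu_k=\delta_{\hat R_k}$. For $j>k$ it computes
\begin{equation}\label{eq:filter}
\begin{cases}
\mu_j^-=\text{image of $\mu_{j-1}$ under }S\mapsto SF(t_{j-1},t_j),\\
\mu_j=\Pi_{\mathcal C_j}\mu_j^-,\\
X_j=\text{a median of $\mu_j$ in }\mathbb R^{3\times3},\\
\hat R_j=\text{a rotation nearest to }X_j .
\end{cases}
\end{equation}
The last line is Wahba's problem and is solved by a singular value decomposition \cite{markley}. Ties may be broken by any rule. Between arrivals the estimate is $\hat R_jF(t_j,t)$. The measure is only a computational device, and no probability law is assumed for the delays or the noise.

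\begin{theorem}\label{th:main}
Consider the model of Section~\ref{sec:2} with $b=0$. The estimator \eqref{eq:filter} is admissible, and for every scenario the following are equivalent.

(i) Some admissible estimator converges exponentially.

(ii) The scenario is observable.

(iii) The estimator \eqref{eq:filter} converges exponentially.

If the scenario is $(N,c)$-observable and the noise has level $\varepsilon$, then \eqref{eq:filter} satisfies
\begin{equation}\label{eq:iss}
|\hat R_{k+n}-R_{k+n}|\le16\lambda^{\lfloor n/N\rfloor}|\hat R_k-R_k|+C\varepsilon
\end{equation}
for every initial guess. Here $\lambda=1-c^{10}/(C_0N^2)$, $C_0$ is an absolute constant, and $C$ depends only on $N,c,T,D$.
\end{theorem}

\begin{proof}
Let $\tilde\mu_j$ and $\tilde\mu_j^-$ be the images of $\mu_j$ and $\mu_j^-$ under the isometry $S\mapsto SR_j^T$. Put
\begin{align*}
x_j&=\tilde\mu_j-\delta_I,& y_j&=\tilde\mu_j^--\delta_I,\\
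\mathcal K_j&=\mathcal P(A_j)-\delta_I,&\tilde{\mathcal K}_j&=\mathcal P(\mathcal C_jR_j^T)-\delta_I .
\end{align*}
Then $x_j$ is the projection of $y_j$ onto $\tilde{\mathcal K}_j$. Let $r^2=(1+\sqrt2(T+D))\varepsilon$. By \eqref{eq:prop} and Lemma~\ref{lem:basic}(i), $\|y_j-x_{j-1}\|\le r$. The same lemma, applied to Borel nearest-point maps, and \eqref{eq:haus} give $d_H(\mathcal K_j,\tilde{\mathcal K}_j)\le r$. Hence Lemma~\ref{lem:iter} applies.

We use the discrete Lyapunov function
\[
V_j=\|x_j\|^2=\|\mu_j-\delta_{R_j}\|^2 .
\]
Its initial value is $V_k=|\hat R_k-R_k|$. Since $R_j$ is a rotation, Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:readout}
|\hat R_j-R_j|\le2|X_j-R_j|\le8V_j .
\end{equation}
If $V_k=0$, then \eqref{eq:step} gives $V_{k+n}\le9n^2r^2$. This proves admissibility, so (iii) implies (i).

Assume (ii). Apply Lemma~\ref{lem:key} in $\mathbb R^{3\times3}=\mathbb R^9$, with $I$ as the origin. It gives \eqref{eq:reg} for any $N$ consecutive sets, with $K=C_9c^{-10}$. By \eqref{eq:block},
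\[
V_{j+N}\le\lambda V_j+C\varepsilon ,
\]
with $\lambda$ as stated and $C_0=4C_9+2$. Iterate this $\lfloor n/N\rfloor$ times and use \eqref{eq:step} for the remaining steps. The result is $V_{k+n}\le2\lambda^{\lfloor n/N\rfloor}V_k+C\varepsilon$. With \eqref{eq:readout}, this proves \eqref{eq:iss} and (iii).

Finally assume (i), with convergence constants $C'$ and $\lambda'$. Choose $N$ with $C'\lambda'^N\le1/2$. Fix $k$ and $G$, and let $\eta$ be the left side of \eqref{eq:obs}. Run the estimator on the noise-free data from the guess $GR_k$. Then
\[
|\hat R_{k+N}-R_{k+N}|\le\tfrac12|G-I| .
\]
For $k<j\le k+N$, choose $G_j=H_jR(\tau_j)R(s_j)^T\in A_j$ with $|G_j-G|\le\eta$. The same data are produced by the motion $GR$, with sampling times $s_j$ and sensor errors $\Xi_j=G_jG^T$. In that scenario the guess is exact and the noise has level $\eta$. Admissibility gives
\[
|\hat R_{k+N}-GR_{k+N}|\le C_N\eta .
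\]
Adding the two bounds yields $|G-I|\le2C_N\eta$, which is (ii).
\end{proof}

The output map in \eqref{eq:filter} is discontinuous. Global convergence therefore does not conflict with the topological obstruction for smooth observers evolving on $SO(3)$.

\subsection{Implementation on a finite grid}

Replace each $\mathcal C_j$ by a finite set $\{S_a\}$ at Hausdorff distance at most $\eta$ from it. This adds $\eta$ to $r^2$ in the proof, so \eqref{eq:iss} holds with $\varepsilon+\eta$ in place of $\varepsilon$. If $\mu_j^-$ has weights $q_i^-$ at points $S_i^-$, the projection minimizes
\[
\sum_{a,i}q_aq_i^-|S_a-S_i^-|-\tfrac12\sum_{a,a'}q_aq_{a'}|S_a-S_{a'}|
\]
over the probability simplex. This is a convex quadratic program.

For an attitude sample, $\mathcal C_j$ is the curve $s\mapsto(U_j^m)^TF(s,t_j)$. If the gyro period is $h$, one weight per gyro instant gives about $D/h$ variables and $\eta\le h\sup|\Omega^m|$. For a direction sample, $\mathcal C_j$ has two parameters. Under stronger assumptions, Theorem~\ref{th:axis}(c) gives a nine-dimensional version with no grid error.

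\subsection{Estimation of gyro bias}

Now let $b$ be unknown, with $|b|\le B$ for a known $B$. The state $z_k=(R_k,b)$ lies in
\[
Z=SO(3)\times\{b':|b'|\le B\},
\]
which we regard as a subset of $\mathbb R^{13}$. Admissibility and exponential convergence are defined as before, with $z$ in place of $R$.

Fix a block $k<j\le k+N$. For $z=(S,b')\in Z$, let $R^z$ be the motion with angular velocity $\Omega+b-b'$ and $R^z(t_{k+N})=S$. With bias $b'$, it gives the same gyro signal as $R$. Put
\begin{multline*}
A_j^b=\{z\in Z:\ R^z(s)^TE_j=R(\tau_j)^TE_j\\ \text{for some }s\in J_j\}.
\end{multline*}
The scenario is \emph{$(N,c)$-observable with bias} if, for all $k$ and $z\in Z$,
\begin{equation}\label{eq:obsb}
\max_{k<j\le k+N}\dist(z,A_j^b)\ge c\,|z-z_{k+N}| .
\end{equation}
Define $\mathcal C_j^b$ like $A_j^b$, using the measured quantities $\Omega^m-b'$ and $U_j^m$.

The \emph{block estimator} has integer parameters $N$ and $M$. During a block it holds $\hat b$ fixed and integrates $\Omega^m-\hat b$, reaching a prediction $\hat z^-$ at $t_{k+N}$. It projects $\delta_{\hat z^-}$ successively onto $\mathcal P(\mathcal C^b_{k+1}),\dots,\mathcal P(\mathcal C^b_{k+N})$, making $M$ such sweeps. The new estimate is a point of $Z$ nearest to a median of the final measure.

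\begin{theorem}\label{th:bias}
An admissible estimator of $(R,b)$ that converges exponentially in a scenario exists if and only if the scenario is observable with bias. If it is $(N,c)$-observable with bias, there is $M_0=M_0(N,c,T)$ such that for $M\ge M_0$ the block estimator is admissible and each block satisfies
\[
|\hat z_{k+N}-z_{k+N}|\le\tfrac12|\hat z_k-z_k|+C\varepsilon .
\]
The constant $C$ depends only on $N,c,T,D$.
\end{theorem}

\begin{proof}
Put $L_N=1+\sqrt2(NT+D)$. Consider two states that give the same gyro signal. Over a time $NT+D$, forward or backward, their distance grows by a factor of at most $L_N$. Together with \eqref{eq:prop}, this gives
\[
|\hat z^--z_{k+N}|\le L_N(|\hat z_k-z_k|+\varepsilon).
\]
The argument for \eqref{eq:haus}, applied for each $b'$, gives $d_H(\mathcal C_j^b,A_j^b)\le L_N\varepsilon$. Apply Lemma~\ref{lem:iter} to each sweep, with origin $z_{k+N}$ and $r^2=L_N\varepsilon$. Admissibility follows from \eqref{eq:step}. Under \eqref{eq:obsb}, Lemma~\ref{lem:key} with $d=13$ supplies \eqref{eq:reg}. As in \eqref{eq:readout},
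\[
|\hat z_{k+N}-z_{k+N}|\le8\lambda^ML_N|\hat z_k-z_k|+C\varepsilon ,
\]
where $\lambda=\lambda(N,c)<1$. Choose $M_0$ with $8\lambda^{M_0}L_N\le1/2$. The growth inside a block is bounded by $L_N$, so convergence is exponential.

Conversely, let an admissible estimator converge with constants $C'$ and $\lambda'$. Since $L_N$ grows linearly, we can choose $N$ with $C'\lambda'^NL_N\le1/2$. Fix $k$ and $z=(S,b')$, and let $\eta$ be the left side of \eqref{eq:obsb}. The motion $R^z$ reproduces the noise-free samples of the block with sensor errors of level $L_N\eta$. Start the estimator from $(R^z(t_k),b')$. Its output at $t_{k+N}$ is within $\frac12|z-z_{k+N}|$ of $z_{k+N}$, and within $C_NL_N\eta$ of $z$. This gives \eqref{eq:obsb}.
\end{proof}

\section{Tolerable delays}\label{sec:4}

In this section the samples arrive at a constant rate, $t_k=kT$ with $T>0$, and $D>0$. A motion \emph{tolerates} $D$ if it is $(N,c)$-observable for all sampling times, with the same $N$ and $c$. The bound \eqref{eq:iss} is then uniform over all delay sequences. The spatial angular velocity is $\omega=R\Omega$.

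\subsection{A body with a moving rotation axis}

Suppose that
\begin{equation}\label{eq:class}
\omega=wu,\quad 0\le w\le W,\quad |u|=1,\quad WD\le\pi,
\end{equation}
where $W>0$ and the axis $u$ is Lipschitz with constant $\kappa>0$. Let $a_k$ be the value of $u$ at the midpoint of $J_k$. On $J_k$, the axis stays within the angle $\rho=\kappa D/2$ of $a_k$. Because rotations do not commute, it needs proof that the axes of finite rotations do the same.

\begin{lemma}\label{lem:cone}
Assume \eqref{eq:class} and $\rho\le\pi/4$. For $s,\tau\in J_k$, the vector part $v$ of $R(\tau)R(s)^T$ lies in the double cone of half-angle $\rho$ about $a_k$. Moreover,
\begin{equation}\label{eq:chord}
|v|\ge\frac1{40}\Big|\int_s^\tau w\,dt\Big|,\qquad|u(\tau)\times v|\le\frac{W\kappa}4(\tau-s)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Exchanging $s$ and $\tau$ reverses $v$. We may therefore take $s\le\tau$, provided we prove the last bound for the axes at both endpoints. Place the midpoint of the window at $t=0$. The quaternion of $R(t)R(s)^T$ solves $\dot p=\omega p/2$ with $p(s)=1$. For a fixed unit vector $a$, let $\alpha(t)$ be the angle between $u(t)$ and $a$, and put
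\[
(x,\phi,y)=\tfrac12\int_s^\tau w\,(1,\cos\alpha,\sin\alpha)\,dt .
\]
Then $\phi^2+y^2\le x^2$ and $x\le\pi/2$.

Split $p=p_\parallel+p_\perp$, with $p_\parallel\in\mathrm{span}(1,a)$ and $p_\perp$ orthogonal to this plane. Split $\omega$ in the same way. Then
\[
2\dot p_\parallel=\omega_\parallel p_\parallel+\omega_\perp p_\perp,\qquad2\dot p_\perp=\omega_\parallel p_\perp+\omega_\perp p_\parallel .
\]
Multiplication by $\omega_\parallel$ is skew-symmetric, and $|p_\parallel|\le1$. Integrating the second equation and then the first gives $|p_\perp|\le y$ and $|p_\parallel-e^{\phi a}|\le y^2/2$ at time $\tau$. Thus
\begin{equation}\label{eq:split}
|a\times v|\le y,\qquad a\cdot v\ge\sin\phi-y^2/2 .
\end{equation}
Taking $a=u(\tau)$ or $a=u(s)$ gives $y\le W\kappa(\tau-s)^2/4$. This proves the second bound in \eqref{eq:chord}.

Now take $a=a_k$, so that $\alpha\le2\rho|t|/D\le\pi/4$. Then $\phi\ge x/\sqrt2\ge y$. Hence $a\cdot v\ge(\sqrt2/\pi-\pi/8)x\ge x/20$, which is the first bound in \eqref{eq:chord}.

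For given $x$, the next integral is smallest when $w=W$ on two equal intervals at the ends of the window. Therefore
\[
\tfrac12\int_s^\tau w\,(1-2|t|/D)\,dt\ge\frac{x^2}{WD}\ge\frac{x^2}\pi .
\]
We have $\sin(\rho-\alpha)\ge(1-2|t|/D)\sin\rho$ by concavity, and $\sin\alpha\le2\rho|t|/D$. It follows that
\[
\phi\sin\rho-y\cos\rho\ge\frac{x^2}\pi\sin\rho,\qquad y\le\frac{x(\pi-x)}4 .
\]
With \eqref{eq:split}, the first of these gives
\[
(a\cdot v)\sin\rho-|a\times v|\cos\rho\ge\Big(\frac{x^2}\pi-\frac{\phi^3}6-\frac{y^2}2\Big)\sin\rho .
\]
Since $\phi^3\le x(x^2-y^2)$, the second gives
\[
\frac{\phi^3}6+\frac{y^2}2\le\frac{x^2}6\Big(x+\frac{(3-x)(\pi-x)^2}{16}\Big).
\]
The last bracket is convex on $[0,\pi/2]$. Its endpoint values are less than $1.86$, and $6/\pi>1.9$. Hence $|a\times v|\cos\rho\le(a\cdot v)\sin\rho$, as required.
\end{proof}

\begin{theorem}\label{th:axis}
Let all samples be attitude samples, and let $N\ge2$ and $0<\theta\le\pi/2$. Consider motions satisfying \eqref{eq:class} for which any $N$ consecutive lines $\mathbb Ra_k$ include two at an angle of at least $\theta$.

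(a) If $\kappa D<\theta$, every such motion tolerates $D$, with horizon $N$ and $c=\sin((\theta-\kappa D)/2)$.

(b) If $\kappa D\ge\theta$ and $T\ge D$, some such motion has a scenario that is not observable. If moreover $\kappa D>\theta$, two such motions give identical data while differing at all times by the angle $W(D-\theta/\kappa)/2$.

(c) Let $\kappa D<\theta$ and $w\ge w_0>0$. Starting from $X_k=\hat R_k$, let $X_j\in\mathbb R^{3\times3}$ be the Euclidean projection of $X_{j-1}F(t_{j-1},t_j)$ onto $\conv\mathcal C_j$. Let $\hat R_j$ be a rotation nearest to $X_j$. Then
\[
|\hat R_{k+n}-R_{k+n}|\le C\lambda^n|\hat R_k-R_k|+C\varepsilon ,
\]
with $C$ and $\lambda<1$ independent of the delays and the initial guess.
\end{theorem}

\begin{proof}
Within a block, label the two separated windows $1$ and $2$.

(a) Let $G\ne I$ have quaternion $p=p_0+v$. The line $\mathbb Rv$ makes an angle of at least $\theta/2$ with $\mathbb Ra_j$ for $j=1$ or $j=2$. By Lemma~\ref{lem:cone}, the quaternion $p'$ of any $G'\in A_j$ lies in $\mathrm{span}(1,a')$ for a unit vector $a'$ within the angle $\rho$ of $a_j$. So
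\[
(p\cdot p')^2\le p_0^2+(v\cdot a')^2\le1-|v|^2\sin^2(\theta/2-\rho).
\]
This says that $|G-G'|\ge c|G-I|$.

(b) Take $w=W$, and let $u$ move in a plane containing a fixed unit vector $a$. On $J_k$, let its signed angle from $a$ be
\[
(-1)^k\max\{\theta/2-\kappa|t-t_k+D/2|,\,0\}.
\]
Outside the windows put $u=a$. This motion satisfies the hypotheses. Take $\tau_k=t_k$ and put $\ell=(D-\theta/\kappa)/2$. Then $R(t_k)=GR(t_k-\ell)$ for all $k$, where $G=\exp(W\ell a^\times)$. If $\ell>0$, the motions $R$ and $GR$ are the required pair. If $\ell=0$, then
\[
R(t_k)R(t_k-s)^T=\exp(Wsa^\times)+O(s^2)
\]
uniformly in $k$. Letting $s\downarrow0$ shows that \eqref{eq:obs} fails for every horizon and constant.

(c) Apply Lemma~\ref{lem:iter} to $x_j=X_jR_j^T-I$ and $\mathcal K_j=\conv A_j-I$, with $r=C\varepsilon$. By the triangle inequality, \eqref{eq:reg} follows once we show that $|z_1|\le C\eta$ for $z_j\in\mathcal K_j$, where $\eta=|z_1-z_2|$. By \eqref{eq:quat},
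\[
z_j=2m_j^\times+2(\Sigma_j-(\tr\Sigma_j)I),
\]
where $m_j$ and $\Sigma_j$ are the averages of $p_0v$ and $vv^T$ under a probability measure on $A_j$. The linear map $(m_j,\Sigma_j)\mapsto z_j$ is injective. Hence $|m_1-m_2|+|\Sigma_1-\Sigma_2|\le C\eta$.

Put $\gamma=\cos^2\rho-\cos^2(\theta-\rho)>0$. By Lemma~\ref{lem:cone}, the form $(a_1\cdot v)^2-(a_2\cdot v)^2$ is at least $\gamma|v|^2$ on $A_1$ and at most $-\gamma|v|^2$ on $A_2$. Averaging and subtracting gives $\tr\Sigma_1+\tr\Sigma_2\le C\eta$.

By \eqref{eq:chord} and $w\ge w_0$, we have $|u(\tau_j)\times v|\le C|v|^2$ on $A_j$. So $|u(\tau_j)\times m_1|\le C\eta$ for $j=1,2$. The lines of $u(\tau_1)$ and $u(\tau_2)$ make an angle of at least $\theta-2\rho>0$. Hence $|m_1|\le C\eta$, and so $|z_1|\le C\eta$. Iterating \eqref{eq:block} and using $|\hat R_j-R_j|\le2|x_j|$ completes the proof.
\end{proof}

For example, let $W=1$~rad/s, $\kappa=0.5$~rad/s and $\theta=\pi/3$. Arbitrary unknown delays of up to $2$~s then cause no steady-state error, although the body can turn by up to $2$~rad during a delay.

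\subsection{A freely tumbling body}

Consider a torque-free body whose principal moments of inertia are distinct. Let $e$ be the unit vector along its angular momentum, and put $x=R^Te$. Then
\begin{equation}\label{eq:euler}
\Omega=\Gamma x,\qquad\dot x=x\times\Gamma x ,
\end{equation}
where $\Gamma=\mathrm{diag}(\Gamma_1,\Gamma_2,\Gamma_3)$ and $0<\Gamma_1<\Gamma_2<\Gamma_3$. The quantity $\mathcal E=x\cdot\Gamma x$ is conserved. Apart from steady spins and separatrices, $\Omega$ is nonconstant and periodic, with least period $P$. In that case
\begin{equation}\label{eq:mono}
R(t+P)=\exp(\vartheta e^\times)R(t)
\end{equation}
for a constant angle $\vartheta$, computed in \cite{montgomery}. We call the precession \emph{nonresonant} if $\vartheta/2\pi$ is irrational.

\begin{theorem}\label{th:free}
Let all samples be attitude samples, with any period $T>0$. A torque-free motion of a triaxial body, with nonconstant periodic $\Omega$ and nonresonant precession, tolerates $D$ if and only if $D<P$. For $D\ge P$, two distinct torque-free motions can give identical data.
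\end{theorem}

\begin{proof}
Let $D\ge P$. By \eqref{eq:mono}, the motion $R$ sampled at $t_k$ and the motion $\exp(\vartheta e^\times)R$ sampled at $t_k-P$ give the same data. Thus \eqref{eq:obs} fails.

Now let $D<P$. The motion lies on the compact torus
\[
\mathbb T=\{\exp(\phi e^\times)R(s):0\le\phi\le2\pi,\ 0\le s\le P\}.
\]
Let $\Psi_t$ be the flow of $\dot S=S(\Gamma S^Te)^\times$ on $\mathbb T$. By nonresonance, no orbit visits a point twice. We show that each possible ambiguity is confined to finitely many points of $\mathbb T$.

\emph{Step 1: for $G\ne I$, only finitely many $S\in\mathbb T$ satisfy $\Psi_\ell(S)=GS$ for some $|\ell|\le D$.} Consider the equation
\begin{equation}\label{eq:secant}
\exp(\phi e^\times)R(s+\ell)=G\exp(\phi e^\times)R(s).
\end{equation}
Its solutions $(\phi,s,\ell)$ in $[0,2\pi]\times[0,P]\times[-D,D]$ form a compact semianalytic set. Such a set is finite or contains a nonconstant analytic arc \cite{bierstone}. Suppose that there is an arc, and denote derivatives along it by primes. Write $x_-=x(s)$ and $x_+=x(s+\ell)$. Equating the body velocities of the two sides of \eqref{eq:secant} gives
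\begin{equation}\label{eq:tangent}
\phi'(x_+-x_-)+s'\,\Gamma(x_+-x_-)+\ell'\,\Gamma x_+=0 .
\end{equation}
Take the inner product with $y=x_++x_-$. The first two terms vanish because $|x|$ and $\mathcal E$ are conserved. The third becomes $\ell'\,y\cdot\Gamma y/2$.

Off the separatrices, $\mathcal E\ne\Gamma_2$. The coordinate $x_3$ never vanishes if $\mathcal E>\Gamma_2$, and $x_1$ never vanishes if $\mathcal E<\Gamma_2$. So $y\ne0$, and $\ell$ is constant along the arc. Since $G\ne I$, we have $0<|\ell|<P$, and hence $x_+\ne x_-$.

If $s'$ vanished identically, \eqref{eq:tangent} would make the arc constant. Thus $x(s+\ell)-x(s)$ is an eigenvector of $\Gamma$ for an interval of values of $s$. The eigenvalues are distinct, so two coordinates of this difference vanish on the interval. By analyticity, two coordinates $x_i$ and $x_j$ are $\ell$-periodic. By \eqref{eq:euler}, $\dot x_i$ is a nonzero constant times the product of $x_j$ and the third coordinate. No coordinate of a nonconstant solution vanishes identically. Hence the third coordinate is also $\ell$-periodic, which contradicts $0<|\ell|<P$.

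\emph{Step 2: for a unit vector $a$, only finitely many $S\in\mathbb T$ have $\omega=S\Gamma S^Te$ parallel to $a$.} Since $\omega\cdot e=\mathcal E>0$, the direction of $\omega$ determines $\omega$. Put $x=S^Te$. The equations
\[
\sum x_i^2=1,\quad\sum\Gamma_ix_i^2=\mathcal E,\quad\sum\Gamma_i^2x_i^2=|\omega|^2
\]
determine $x$ up to signs. The vectors $x$ and $\Gamma x$ are independent, because $x$ is not an equilibrium. Finally $S$ maps them to $e$ and $\omega$, which determines $S$.

\emph{Step 3: uniformity.} Suppose that the motion does not tolerate $D$. For each $N$ there are then sampling times, an index $k_N$ and $G_N\ne I$ such that
\[
\dist(G_N,A_{k_N+j})\le|G_N-I|/N,\qquad1\le j\le N .
\]
Put $R^N(t)=R(t+k_NT)$. Write the nearest points as
\[
G_{N,j}=R^N(\tau_{N,j})R^N(s_{N,j})^T,\qquad\tau_{N,j},s_{N,j}\in J_j .
\]
Pass to a diagonal subsequence. Then $G_N\to G$, and $R^N$ converges with its derivative, locally uniformly, to an orbit $R^\infty$ of $\Psi$. Also $\tau_{N,j}\to\tau_j^\infty$ and $s_{N,j}\to s_j^\infty$ for each $j$. Since $s_j^\infty\to\infty$, the points $R^\infty(s_j^\infty)$ form an infinite set. They satisfy $R^\infty(\tau_j^\infty)=GR^\infty(s_j^\infty)$. Step~1 forces $G=I$, and so $\tau_j^\infty=s_j^\infty$.

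Along a further subsequence, $(G_N-I)/|G_N-I|\to a^\times/\sqrt2$ for a unit vector $a$. For each $j$, the quotient $(G_{N,j}-I)/|G_N-I|$ has the same limit. On the other hand,
\[
G_{N,j}-I=(\tau_{N,j}-s_{N,j})\big(\omega^\infty(s_j^\infty)^\times+o(1)\big),
\]
where $\omega^\infty\ne0$ is the spatial angular velocity of $R^\infty$. Hence $\omega^\infty(s_j^\infty)$ is parallel to $a$ for all $j$. This contradicts Step~2.
\end{proof}

Near a separatrix, $P$ covers arbitrarily many revolutions of the body. The estimator \eqref{eq:filter} reaches this limit without knowing the inertia, or even that the motion is torque-free.

\subsection{Separate direction sensors and a biased gyro}

The last result covers direction sensors that each have their own unknown delays, and it gives an explicit condition for Theorem~\ref{th:bias}. It requires short windows, and its limits on their length are not claimed to be sharp.

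\begin{theorem}\label{th:short}
Let $|\Omega|\le W$, and let $\Omega$ be Lipschitz with constant $\Lambda$.

(a) Let all samples be direction samples. Suppose that for some $N$ and $\gamma>0$,
\[
\max_{k<j\le k+N}|a\cdot(\omega(t_j)\times e_j)|\ge\gamma
\]
for all $k$ and all unit vectors $a$. Then there is $D_0=D_0(W,\Lambda,\gamma)>0$ such that the motion tolerates every $D\le D_0$.

(b) Let all samples be attitude samples. Suppose that for some $L_0,\gamma>0$,
\begin{equation}\label{eq:pe}
\max_{t\le s\le t+L_0}|a\times\Omega(s)|\ge\gamma
\end{equation}
for all $t\ge0$ and all unit vectors $a$. Then there is $\Delta_0=\Delta_0(W,\Lambda,\gamma,L_0,B)>0$ with the following property. If $T+D\le\Delta_0$, the motion is $(N,c)$-observable with bias for all sampling times, with the same $N$ and $c$.

(c) Let all samples be attitude samples and $\inf|\Omega|>0$. If \eqref{eq:pe} fails for all $L_0,\gamma>0$, then for all $T,D>0$ the scenario $\tau_k=t_k$ is not observable, even when the bias is known.
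\end{theorem}

\begin{proof}
(a) Let $D\le1$ and $G\ne I$, and let $\eta$ be the left side of \eqref{eq:obs}. Let $p_0+v$ be a quaternion of $G^T$. Choose $j$ in the block such that $e=e_j$ and $f=\omega(t_j)\times e$ satisfy $|f\cdot v|\ge\gamma|v|$. By \eqref{eq:quat},
\[
y:=G^Te-e=2p_0\,v\times e+2v\times(v\times e).
\]
Since $f\perp e$ and $|f|\le W$, we have $|y|=2|v\times e|\ge2\gamma|v|/W$.

For some $s\in J_j$, the vector $\tilde y=R(s)R(\tau_j)^Te-e$ is within $\eta$ of $y$. Integrating the kinematics, and using $|\dot\omega|=|\dot\Omega|$, gives
\[
\tilde y=(s-\tau_j)(f+\zeta),\qquad|\zeta|\le(\Lambda+W^2)D .
\]
Thus $|v|\le C(D+\eta)$. Also $f\times\tilde y=-\zeta\times\tilde y$, so $|f\times y|\le C(D|v|+\eta)$. On the other hand, $f\times y=-2p_0(f\cdot v)e+O(|v|^2)$. Therefore
\[
\gamma|p_0||v|\le C\big((D+\eta)|v|+\eta\big).
\]
If $D$ and $\eta$ are below a small constant, this gives $|v|\le C\eta$. For larger $\eta$ that bound is trivial.

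(b) Put $\Delta=T+D\le1$, $L=4WL_0/\gamma$ and $N=\lceil L/T\rceil$. The constants $C$ below do not depend on $\Delta$. Fix a block and $z=(S,b')$. Put $\beta=b-b'$, and let $\eta$ be the left side of \eqref{eq:obsb}. If $\eta>\Delta$, then \eqref{eq:obsb} holds with $c=\Delta/\mathrm{diam}\,Z$. So assume $\eta\le\Delta$.

For each $j$ in the block there is $s_j\in J_j$ with $|R^z(s_j)-R(\tau_j)|\le C\eta$. Every $t$ in $\mathcal I=[t_{k+N}-L,t_{k+N}]$ is within $\Delta$ of $s_j$ and $\tau_j$ for some $j$. Hence $R^TR^z$ is within $C\Delta$ of $I$ at all times between $t$ and $s_j$. For small $\Delta$, let $p_0+v$ be its quaternion near $1$. It satisfies
\begin{equation}\label{eq:verr}
\dot v=v\times\Omega+\tfrac12(p_0\beta+v\times\beta).
\end{equation}

Put $V=\max_{\mathcal I}|v|+|\beta|$ and $\xi=\Delta V+\eta$. Let $v_j$ be the vector part of the quaternion near $1$ of $R(s_j)^TR(\tau_j)$. Then $|v(s_j)-v_j|\le C\eta$, and \eqref{eq:verr} gives $|v(t)-v(s_j)|\le C\Delta V$. Also
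\[
v_j=\tfrac12(\tau_j-s_j)\big(\Omega(t)+O(\Delta)\big),
\]
so $|v_j\times\Omega(t)|\le C\Delta|v_j|$. These bounds give $|v\times\Omega|\le C\xi$ on $\mathcal I$. By \eqref{eq:verr}, $\dot v=\beta/2+O(\xi)$. Thus $|v-\bar v|\le C\xi$ on $\mathcal I$ for an affine function $\bar v$ with slope $\beta/2$.

The maximum $m$ of $|\bar v|$ on $\mathcal I$ is attained at an endpoint $t_*$, and $L|\beta|/2\le2m$. On the subinterval of length $L_0$ adjacent to $t_*$, we therefore have $|\bar v-\bar v(t_*)|\le\gamma m/(2W)$. By \eqref{eq:pe}, some point of this subinterval has $|\bar v\times\Omega|\ge\gamma m/2$. Hence $m\le C\xi$, and
\[
V\le C(\Delta V+\eta).
\]
For small $\Delta$ this gives $|z-z_{k+N}|\le\sqrt8\,V\le C\eta$.

(c) Put $w_0=\inf|\Omega|$ and fix $N$. For every $\gamma\in(0,w_0/2)$, there are a unit vector $a$ and an interval of length $(N+1)T+D$ on which $|a\times\Omega|<\gamma$. This interval contains $N$ consecutive windows. After changing the sign of $a$ if necessary, $a\cdot\Omega\ge w_0/2$ on it. The vector $R(t)a$ stays within $O(\gamma)$ of a fixed unit vector $a'$, and
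\[
R(t)R(s)^T=\exp\Big(a'^\times\int_s^ta\cdot\Omega\Big)+O(\gamma).
\]
So the rotation about $a'$ through the fixed angle $\min\{w_0D/2,1\}$ is within $O(\gamma)$ of all $N$ sets $A_j$. Letting $\gamma\to0$ shows that \eqref{eq:obs} fails for every $c$.
\end{proof}

\section{Conclusion}\label{sec:5}

Exact multi-rate attitude estimation does not require the sampling instants to be known, or the delays to be constant. With an unbiased gyro and a known delay bound, one convex projection per sample gives global exponential convergence in every scenario in which an admissible estimator can achieve it. The error under bounded noise is proportional to the noise level. A block version does the same for a bounded constant gyro bias. For attitude samples at a constant rate, the delay limit is $\theta/\kappa$ in the worst case over the motions of Theorem~\ref{th:axis} with nonoverlapping windows. For a nonresonant triaxial free body it is the period $P$. The convergence rates proved here are conservative, and no numerical experiments are reported. Sharper rates, and a bias estimator that needs no block length, remain open.

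\end{document}
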